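# Private Sparse Reading with Submodel Switching: The Exact Download Cost for Replicated Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated submodel learning (FSL) with sparsification, a user who stays with one submodel downloads only the fraction $r'$ of subpackets that has just changed. A user who moves to another submodel has more to catch up on, and a longer download would reveal the move. We ask for the least download that hides an arbitrary sequence of submodel choices. There are $M$ submodels and $N$ databases, of which any $T<N$ may collude. The changed positions are public, common to all submodels and independent over time. For replicated storage, unlimited user memory and sufficiently long subpackets, the optimal long-run reading cost is exactly

$$\frac{N}{N-T}\left(1-\Big(1-r'+\frac{r'T}{N}\Big)^M\right).$$

The scheme uses a generic matrix over an exterior algebra to reuse the interference from earlier reads. The converse covers nonlinear schemes and coding across time. It also applies to secret-shared storage, for which we attain it within a factor $N/(N-T-1)$ when $T\le N-2$.

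## I. Introduction

In FSL, a model is split into $M$ submodels, and a user trains the one that fits its data [4], [5]. The choice of submodel is sensitive. Private read update write (PRUW) schemes therefore hide it, using private information retrieval (PIR) [6], [7] in the reading phase.

Vithana and Ulukus [1] added sparsification to PRUW; see also [2], [3]. In their scheme, the databases announce the union of the positions written in the last round. A returning user reads only these positions, at a cost of about $4r'$ for any $M$. This cost is for a user who holds the previous version of the same submodel. If the user's data change and it needs a different submodel, its copy may be old or missing. Fetching the missing part openly would show that it has switched. We ask how much of the gain from sparsification survives when switching must also be hidden.

Several PIR problems are close to this one. Herren, Arafa and Banawan [8] update a single outdated message once. Chen, Wang and Jafar [9] retrieve one message while hiding which others the user holds. Multi-message PIR [10] serves demands that are known together. Online PIR [11] serves successive demands from one static server. Intermittent PIR [12] has successive demands, but every message is regenerated in every round. In our problem, both the desired data and the interference from a read stay useful for a random time, and the next demand is unknown. To our knowledge, its optimal cost has not been determined.

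This work contributes: 1) a lower bound on the reading cost that holds for replicated, coded or secret-shared storage; 2) a scheme that meets it exactly for replicated storage, long subpackets and a common set of changed positions; and 3) schemes within explicit factors of it for secret-shared storage, and for submodels that change in different positions. Throughout, changed positions are independent over time, user memory is unlimited, and only downloads are counted.

The scheme borrows secret invertible matrices from [7] and a cyclic pattern of zero rows from [13], [14]. Compressing answers against what the user secretly knows comes from [9], [17]. The algebraic identities behind Lemma 2 are those of Green's exterior minors [15], [16]. Alternating signs and exterior products have served other purposes in PIR [17], [18]. The converse extends the induction of [6], [7] to data with random lifetimes.

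## II. Problem Setting

Each of the $M$ submodels has $P$ subpackets of $\ell$ symbols from $\mathbf F_q$, and $L=P\ell$. There are $N$ databases, and any $T$ of them may collude, where $1\le T<N$. The setting of [1] has $T=1$. We write $[n]=\{1,\dots,n\}$.

*Sparse changes:* Time runs over $t=1,\dots,\Gamma$. Before the read at time $t$, a set $V^{[t]}\subseteq[P]$ is announced to the user and the databases. Subpacket $s$ of submodel $m$ becomes

$$W_m^{[t]}(s)=\begin{cases}U_m^{[t]}(s),& s\in V^{[t]},\\ W_m^{[t-1]}(s),& s\notin V^{[t]}.\end{cases}\tag{1}$$

The new values $U$ are arbitrary, and the user can learn them only by reading. We have $V^{[1]}=[P]$. The later sets are independent of one another, with $\Pr(s\in V^{[t]})=r'\in(0,1]$ for every $s$. For example, they may be uniformly random sets of size $Pr'$. The set $V^{[t]}$ is the announced union of [1], whose permutation we treat as a fixed relabeling.

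*Queries and answers:* The demand $\theta^{[t]}\in[M]$ is arbitrary and becomes known to the user at time $t$. The user starts with no data, has private randomness $F$, and remembers everything. Its query $Q_n^{[t]}$ to database $n$ is a function of $F$, $\theta^{[1:t]}$, $V^{[1:t]}$ and all earlier answers.

The answer $A_n^{[t]}$ is a function of $Q_n^{[1:t]}$, $V^{[1:t]}$, $W_{1:M}^{[1:t]}$ and storage noise $Z$. Its length is determined by $Q_n^{[1:t]}$ and $V^{[1:t]}$. This includes coded and secret-shared storage. In *replicated storage*, each database holds the model itself. All alphabets are finite, and $F$, $Z$ and $V^{[1:\Gamma]}$ are independent.

*Privacy of the submodel indices:* For every set $\mathcal T$ of $T$ databases and every value of $(U,Z,V^{[1:\Gamma]})$, the distribution of $Q_{\mathcal T}^{[1:\Gamma]}$ must be the same for all sequences $\theta^{[1:\Gamma]}$.

*Correctness in the reading phase:* At time $t$, the user must recover all of $W_{\theta^{[t]}}^{[t]}$ without error.

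*Security of submodels:* The storage $S_n^{[t]}$ is called secure if $I(W_{1:M}^{[t]};S_n^{[t]})=0$ for all $n$ and $t$. We impose this constraint of [1] only where stated.

*Reading cost:* Let $\mathcal D$ be the expected total number of answer symbols, maximized over $U$ and $\theta^{[1:\Gamma]}$. The reading cost is $C_R=\limsup_{\Gamma\to\infty}\mathcal D/(\Gamma L)$. Queries and announcements are not counted. The infimum of $C_R$ over all schemes and all $\ell$, with replicated storage, is $C_R^*$.

We use the abbreviations

$$p=\frac TN,\qquad a=1-r',\qquad \beta=a+pr'.$$

## III. Main Result

**Theorem 1.** *For replicated storage, all $M$, $P$, $q$, and $1\le T<N$,*

$$C_R^*=r'\,(1+\beta+\dots+\beta^{M-1})=\frac{1-\beta^M}{1-p}.\tag{2}$$

*This cost is attained at a finite $\ell$. Moreover, $\mathcal D\ge\Gamma L\,C_R^*$ for every $\Gamma$, every $\ell$ and every storage allowed in Section II.*

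**Theorem 2.** *Let $q$ be sufficiently large.*

1. *With secure storage and $T\le N-2$, the cost $\frac{N}{N-T-1}(1-a^M)$ is achievable with $\ell=N-T-1$.*
2. *With the storage of [1], where $T=1$ and $N=4\ell+2$, the cost $\frac{4}{1-2/N}(1-a^M)$ is achievable.*
3. *Suppose that (1) uses a separate announced set $V_m^{[t]}$ for each submodel, with $V_m^{[1]}=[P]$. Let the tuples $(V_m^{[t]})_m$ be independent over time, with $\Pr(s\in V_m^{[t]})=r'$ for $t\ge2$. Then (2) is still a lower bound. If distinct positions also change independently, replicated storage achieves $\frac N{N-T}(1-a^M)+O(P^{-1/2})$ for fixed $M,N,T$.*

Since $\beta\ge a$, we have $C_R^*\ge1-a^M$. Each cost in Theorem 2 is therefore within its leading factor of the lower bound, as $P\to\infty$ in part 3. We do not determine the exact optimum in these three settings.

**Remark 1.** The cost (2) is at least $(1-1/e)\min\{1,Mr'\}$. A cost of order $r'$ uniformly in $M$, which [1] gives to a user who never switches, is thus impossible in this model. As $r'\to0$, downloading every change of every submodel is optimal to first order. At $r'=1$, (2) is the reciprocal of the PIR capacity [6], [7].

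**Remark 2.** Let $B$ be binomial with $M$ trials and success probability $1-p$. On unchanging data, our scheme retrieves the $M$ messages one at a time, in a secret order chosen online. The $j$th retrieval costs

$$c_j=\frac{\Pr(B\ge j)}{1-p}\tag{3}$$

message lengths. The first retrieval achieves the PIR capacity, and $c_1+\dots+c_M=M$. All the overhead paid for privacy is eventually recovered.

Repeating the optimal scheme for private side information [9] would instead cost $(1-p^{M-j+1})/(1-p)$, which exceeds $c_j$ for every $j\ge2$. For $N=2$, $T=1$, $M=10$ and $r'=0.2$, that approach gives $C_R\approx1.71$. Downloading all changes gives $2$, while $C_R^*\approx1.30$.

**Remark 3.** The exact scheme needs very long subpackets, of $T(N-T)N^{M^2}$ symbols from an extension field. Its queries can be reused across many such blocks within a subpacket, which makes their normalized size negligible. The schemes of Theorem 2 have $\ell<N$.

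## IV. Proposed Scheme

Each position is handled separately. Between two changes of a position, the user retrieves one new submodel's subpacket there in each round, until it has all $M$. The queries are chosen so that a growing part of each answer is already known to the user.

### A. Storage and Initialization

Every database stores the model. We group symbols into elements of a finite extension $\mathbb F$ of $\mathbf F_q$, with $|\mathbb F|>2^M$ and large enough for Lemma 3. Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F$.

Consider the exterior algebra over $\mathbb F$ with $\nu=M^2$ generators $x_{j,m}$, one for each *cell* $(j,m)\in[M]^2$. The generators anticommute and square to zero. Order the cells so that those of the form $(j,M)$ come last. For a set $S$ of cells, let $x_S$ be the product of its generators in this order. Put

$$\mu_d=T^{d+1}(N-T)^{\nu-d},\qquad d=-1,\dots,\nu .$$

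A *row label* is a pair $(S,c)$ with $c\in[\mu_{|S|}]$. A *column label* is a pair $(S,c)$ with $c\in[\mu_{|S|-1}]$. By the binomial theorem, the numbers of row and column labels are

$$\rho=TN^\nu,\qquad \kappa=(N-T)N^\nu .$$

In a uniformly random row label, each cell belongs to $S$ independently with probability $p$.

Let $X_{j,m}$ be the $\rho\times\kappa$ matrix of left multiplication by $x_{j,m}$. Its row $(S,c)$ is zero if $(j,m)\in S$. Otherwise, that row has one nonzero entry, in column $(S\cup\{(j,m)\},c)$, equal to the sign in $x_{j,m}x_S=\pm x_{S\cup\{(j,m)\}}$.

A subpacket is a column vector in $\mathbb F^{T\kappa}$. We also define the $\kappa\times T\kappa$ matrices

$$E_n=[\,I\ \ \alpha_nI\ \cdots\ \alpha_n^{T-1}I\,].$$

The next three lemmas provide privacy, compression and decoding, respectively.

**Lemma 1.** *For any permutations $\pi_1,\dots,\pi_M$ of $[M]$, there are invertible matrices $\Sigma,\Sigma'$ such that $X_{j,\pi_j(m)}=\Sigma X_{j,m}\Sigma'$ for all $j,m$.*

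*Proof.* The assignment $x_{j,m}\mapsto x_{j,\pi_j(m)}$ extends to a degree-preserving automorphism $\varphi$ of the algebra, and $x_{j,\pi_j(m)}\,\omega=\varphi(x_{j,m}\varphi^{-1}(\omega))$ for all $\omega$. Take for $\Sigma$ and $\Sigma'$ the signed permutation matrices induced by $\varphi^{-1}$ and $\varphi$, with $c$ unchanged. ∎

**Lemma 2.** *Let $j\in[M]$, and let $\mathcal M\subseteq[M]$ have size $k=M-j+1$. Then the ranks of the following block matrices satisfy*

$$\operatorname{rank}(X_{i,m})_{i\le j,\,m\in\mathcal M}-\operatorname{rank}(X_{i,m})_{i<j,\,m\in\mathcal M}\le d_j,$$

*where $d_j=\rho\Pr(B\ge j)$ is an integer.*

*Proof.* Integrality holds because $N^M$ divides $\rho$. Write $\mathcal M=\{m_1,\dots,m_k\}$. Denote by $R(i,S,c)$ the row with label $(S,c)$ in block row $i$. It represents the tuple $(x_{i,m}x_S)_{m\in\mathcal M}$. A *chain* is a set of cells

$$\{(i_1,m_1),\dots,(i_k,m_k)\},\qquad j\ge i_1\ge\dots\ge i_k\ge1 .$$

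We claim that all rows of block row $j$ are spanned by the earlier block rows, together with those $R(j,S,c)$ for which $S$ contains no chain.

Take commuting indeterminates $\xi_1,\dots,\xi_j$ and put $\eta_m=\sum_{i\le j}\xi_ix_{i,m}$. The elements $\eta_m$ anticommute and square to zero. Hence $\eta_m\eta_{m_1}\cdots\eta_{m_k}=0$ for every $m\in\mathcal M$.

Suppose that $S$ is the disjoint union of the chain above and a set $S'$. Take the coefficient of $\xi_j\xi_{i_1}\cdots\xi_{i_k}$ in this identity and multiply it by $x_{S'}$. This gives

$$\sum_{(i_0',\dots,i_k')}x_{i_0',m}\,\big(x_{i_1',m_1}\cdots x_{i_k',m_k}\,x_{S'}\big)=0,\qquad m\in\mathcal M,\tag{4}$$

where the sum is over the distinct rearrangements of $(j,i_1,\dots,i_k)$. Each bracket is independent of $m$, and equals $0$ or $\pm x_{S''}$ with $|S''|=|S|$. For each $c$, (4) is therefore a linear relation among rows, in which $R(j,S,c)$ has coefficient $\pm1$.

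Give the cell $(i,m_u)$ weight $iu$, and give all other cells weight zero. A nonincreasing sequence is the unique minimizer of $\sum_u u\,i_u$ among its rearrangements. Thus every other row in the relation either lies in an earlier block row, or is $R(j,S'',c)$ with $S''$ of strictly larger total weight. Downward induction on the weight proves the claim.

It remains to count the labels without a chain. Choose a row label uniformly and start at the cell $(j,m_1)$. From $(i,m_u)$, move to $(i,m_{u+1})$ if the cell is in $S$, and to $(i-1,m_u)$ otherwise. No cell is inspected twice. The walk finds a chain unless it meets $j$ absent cells before $k$ present ones. That event has the probability of at least $j$ absences in $j+k-1=M$ independent trials, which is $\Pr(B\ge j)$. ∎

**Lemma 3.** *If $\mathbb F$ is large enough, there are invertible matrices $\Phi_n,\Psi_n$, $n\in[N]$, with the following properties.*

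*(i) $\Phi_nX_{j,m}\Psi_n=X_{j,m}$ for all $n$, all $j$ and all $m<M$.*

*(ii) For each $j$, the $N$ vectors*

$$\Phi_nX_{j,M}\Psi_nE_nw+\sum_{i=0}^{T-1}\alpha_n^iv_i,\qquad n\in[N],\tag{5}$$

*determine $w\in\mathbb F^{T\kappa}$ and $v_0,\dots,v_{T-1}\in\mathbb F^\rho$.*

*Proof.* Split $S=S_0\cup S_1$, where $S_1$ consists of the cells of $S$ of the form $(j,M)$. For $-1\le h\le\nu-M$, let

$$\mathcal B_h=\{(S_1,c):c\in[\mu_{h+|S_1|}]\},\qquad|\mathcal B_h|=T^{h+1}(N-T)^{\nu-M-h}N^M .$$

Group rows and columns into blocks according to $S_0$. A row block is indexed by $\mathcal B_{|S_0|}$, and a column block by $\mathcal B_{|S_0|-1}$. For $m<M$, the nonzero blocks of $X_{j,m}$ lie at the positions $(S_0,S_0\cup\{(j,m)\})$ with $(j,m)\notin S_0$. By our ordering of the cells, each of them is $\pm I$.

Take any invertible matrices $\sigma_{n,h}$ indexed by $\mathcal B_h$. Let $\Phi_n$ and $\Psi_n$ be block diagonal, with blocks $\sigma_{n,|S_0|}^{-1}$ and $\sigma_{n,|S_0|-1}$, respectively. Then (i) holds.

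Since $T\kappa+T\rho=N\rho$, the linear map (5) is square. Its determinant is a rational function of the entries of the $\sigma_{n,h}$. It suffices to show that this function is nonzero for each $j$ separately. The product of the $M$ functions is then nonzero, so some choice over a large enough field works for all $j$.

Fix $j$, and call $(S_1,c)$ *marked* if $(j,M)\in S_1$. The marked rows of $X_{j,M}$ are zero. Its other rows are, up to sign, exactly the unit vectors of the marked columns. Because $\mu_{d+1}/\mu_d=T/(N-T)$, a fraction $T/N$ of each $\mathcal B_h$ is marked.

Color each $\mathcal B_h$ with the residues modulo $N$, in equal numbers, so that the marked elements have colors $0,\dots,T-1$. Let $\sigma_{n,h}$ be the matrix of a permutation that adds $n$ to every color. In $\Phi_nX_{j,M}\Psi_n$, the rows with colors $n,\dots,n+T-1$ are zero. The other rows are the signed unit vectors of the columns with colors $n,\dots,n+T-1$.

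Suppose all the vectors (5) vanish. In any given row, the first term is zero for $T$ values of $n$. The corresponding coordinate of $\sum_i\alpha^iv_i$ is then a polynomial of degree less than $T$ with $T$ roots, so every $v_i$ is zero. It follows that each coordinate of $E_nw$ vanishes for $T$ values of $n$. Such a coordinate is also a polynomial in $\alpha_n$ of degree less than $T$, so $w=0$. ∎

All the matrices defined so far are public.

### B. Reading Phase at Time $t$

A *session* for position $s$ starts whenever $s\in V^{[t]}$, and lasts until the position next changes. Its successive time instances are stages $j=1,2,\dots$. The subpackets $w_1,\dots,w_M$ at that position are constant during the session.

At the start of a session, the user draws independent, uniformly random invertible matrices $G$ of order $T\kappa$ and $G_1,\dots,G_N$ of order $\rho$. Nothing is sent after stage $M$. At time $t$, each position in a stage $j\le M$ is treated as follows.

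1) The user chooses a target $k_j$. It takes $k_j=\theta^{[t]}$ unless this index is among $k_1,\dots,k_{j-1}$, in which case it takes the smallest unused index. Let $\pi_j$ be the permutation exchanging $k_j$ and $M$.

2) The user sends database $n$ the matrices

$$Q_{n,j,m}=G_nX_{j,\pi_j(m)}\Psi_nE_nG,\qquad m\in[M].\tag{6}$$

3) Database $n$ computes $Y_{n,j}=\sum_mQ_{n,j,m}w_m$ and returns the $d_j$ symbols $H_{n,j}Y_{n,j}$, where $H_{n,j}$ is defined next.

For each $\mathcal M\subseteq[M]$ of size $M-j+1$, consider the inputs with $w_m=0$ for $m\notin\mathcal M$ and $Y_{n,1}=\dots=Y_{n,j-1}=0$. Let $\mathcal N_{\mathcal M}$ be the space of values of $Y_{n,j}$ on these inputs. Its dimension is the rank difference of Lemma 2, with $Q_{n,i,m}$ in place of $X_{i,m}$. By Lemma 1,

$$Q_{n,i,m}=(G_n\Sigma)\,X_{i,m}\,(\Sigma'\Psi_nE_nG),\tag{7}$$

where $\pi_i$ is chosen arbitrarily for stages that do not occur. The left factor is invertible and the right factor has full row rank. Hence $\dim\mathcal N_{\mathcal M}\le d_j$.

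For a $d_j\times\rho$ matrix $H$ to be injective on $\mathcal N_{\mathcal M}$, it suffices that one maximal minor of its restriction be nonzero. This minor is a nonzero polynomial of degree at most one in each entry of $H$. There are at most $2^M<|\mathbb F|$ sets $\mathcal M$, so some $H$ is injective on every $\mathcal N_{\mathcal M}$. Let $H_{n,j}$ be the first such matrix in a fixed order. Both parties can compute it from the queries.

*Correctness:* By induction, the user knows $Y_{n,1},\dots,Y_{n,j-1}$ and $w_{k_1},\dots,w_{k_{j-1}}$. These fix $Y_{n,j}$ up to an element of $\mathcal N_{\mathcal M}$, where $\mathcal M=[M]\setminus\{k_1,\dots,k_{j-1}\}$. The answer therefore determines $Y_{n,j}$. By Lemma 3(i),

$$\Phi_nG_n^{-1}Y_{n,j}=\Phi_nX_{j,M}\Psi_nE_nGw_{k_j}+\sum_{m\ne k_j}X_{j,\pi_j(m)}E_nGw_m .$$

The last sum is a polynomial in $\alpha_n$ of degree less than $T$, with coefficients independent of $n$. Lemma 3(ii) gives $Gw_{k_j}$, and hence $w_{k_j}$. By step 1, the user now holds the demanded subpacket. After stage $M$, it holds all $M$ subpackets.

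*Privacy:* Fix the demands and the sets $V^{[t]}$, which together fix all targets. Let $|\mathcal T|=T$. Stacking the matrices $E_n$, $n\in\mathcal T$, gives an invertible block Vandermonde matrix. The stack of the matrices $\Sigma'\Psi_nE_nG$, $n\in\mathcal T$, is therefore a uniformly random invertible matrix.

The matrices $G_n\Sigma$ are also uniform, and are independent of this stack and of each other. By (7), the joint distribution of all the session's queries to $\mathcal T$ does not depend on the targets. Different sessions use independent randomness, and their timing depends only on the sets $V^{[t]}$. This proves privacy of the whole demand sequence.

*Reading cost:* Stage $j$ costs $Nd_j/(T\kappa)=c_j$ subpacket lengths, as in (3). At any time $t>M$, a position is in stage $j\le M$ with probability $r'a^{j-1}$. The first $M$ time instances do not affect the limit. Thus

$$C_R=\frac{r'}{1-p}\sum_{j=1}^Ma^{j-1}\Pr(B\ge j)=\frac{1-\mathbb E[a^B]}{1-p}=\frac{1-\beta^M}{1-p},$$

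since $\mathbb E[a^B]=(p+(1-p)a)^M=\beta^M$. This proves achievability in Theorem 1.

### C. Secure Storage and Separate Sets of Changes

Keep the sessions and step 1, but retrieve each target by a fresh run of a PIR scheme with data-independent queries. If that scheme downloads $\lambda$ symbols per desired symbol, the result is private and correct, with cost

$$\lambda r'\sum_{j=1}^Ma^{j-1}=\lambda(1-a^M).$$

For $N>X+T$ and large $q$, cross subspace alignment [19] provides storage secure against any $X$ databases. It retrieves $N-X-T$ symbols $T$-privately, using data-independent queries and one answer symbol per database. Taking $X=1$ proves Theorem 2(1).

The reading phase of [1, Sec. IV-B] uses a query that is uniformly distributed at each database. It retrieves the $(N-2)/4$ symbols at any listed permuted position from $N$ answer symbols. Stages can be tracked by permuted index, and positions in the same stage share a target. One fresh query per stage therefore suffices, which proves Theorem 2(2).

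For Theorem 2(3), let a session consist of all the values written at one time $\tau$. At time $\tau+j-1$, $j\le M$, list for each submodel those of its values that are still current. Pad the $M$ lists to equal length. Choose a target as in step 1, and retrieve its list by [19] with $X=0$.

Lists only shrink, so a retrieved list stays known. For $\tau\ge2$, each length is binomial with mean $Pr'a^{j-1}$ and variance at most $P/4$. The expected maximum exceeds this mean by at most $M\sqrt P/2$. Summing over $j$ gives the stated cost. The lower bound is proved in Section V.

### D. Example

Let $N=2$, $T=1$ and $M=3$, so that $\rho=\kappa=512$. Consider stage 2, with $\mathcal M=\{1,2\}$. Write $y_m=x_{1,m}$ and $z_m=x_{2,m}$. The three chains are $z_1z_2$, $z_1y_2$ and $y_1y_2$. For $m=1,2$, the relations (4) with $S'=\emptyset$ read

$$\begin{aligned}z_m(z_1z_2)&=0,\\ z_m(z_1y_2+y_1z_2)+y_m(z_1z_2)&=0,\\ z_m(y_1y_2)+y_m(z_1y_2+y_1z_2)&=0.\end{aligned}$$

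Terms beginning with $y_m$ correspond to first-stage symbols, which the user already has. Half of all monomials contain a chain, so half of the second-stage symbols are redundant.

Each database sends $448$, $256$ and $64$ symbols in the three stages. The normalized costs are $7/4$, $1$ and $1/4$, which add up to $3$. For $r'=1/2$, the reading cost is $37/32$. Repeated use of [9] costs $44/32$, and downloading all changes costs $48/32$.

## V. Converse

We allow separate sets $V_m^{[t]}$, as in Theorem 2(3). A common set is a special case. Let $V$ denote all these sets, and put $V_m^{[\Gamma+1]}=[P]$.

Take the subpackets of $U$ uniform and independent, of each other and of $(F,Z,V)$, and let $\Omega=(U,Z)$. All information quantities are in $q$-ary units and are conditioned on $V$. Submodel indices are read modulo $M$.

### A. Demand Sequences and Side Information

A *version* is a triple $(m,s,\tau)$ with $\tau\le\Gamma$ and $s\in V_m^{[\tau]}$. Its value is $U_m^{[\tau]}(s)$. It is current at the times $\tau,\dots,e$, where $e+1$ is the next time at which submodel $m$ changes in position $s$. Let $\delta$ be the unique integer with

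$$\tau\le\delta\le\tau+M-1,\qquad\delta\equiv m\pmod M .$$

Inside an information quantity, a set of versions stands for their values. Given $V$, distinct versions have independent values.

For $i=0,\dots,M-1$, *run $i$* is the execution with demands $\theta^{[t]}=t+i$. In run $i$, we give the user the side information

$$K_i^0=\{\text{versions with }\delta<\tau+i\}.$$

For $t\ge1$, define

$$D_i^t=\{\text{versions with }\tau\le t\le e\text{ and }\delta=t+i\},\qquad K_i^t=K_i^{t-1}\cup D_i^t .$$

The sets $K_i^0,D_i^1,\dots,D_i^\Gamma$ are disjoint, and their union is

$$K_i:=K_i^\Gamma=\{\text{versions with }\delta\le e+i\}.\tag{8}$$

The values in $D_i^t$ are part of $W_{t+i}^{[t]}$, so the user decodes them at time $t$ in run $i$. The current version of submodel $t+i$ at position $s$ belongs to $D_i^t$ exactly when it was written in the last $M-i$ time instances. This has probability at least $1-a^{M-i}$. Hence

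$$H(K_i\mid K_i^0)\ge h_i:=\Gamma L\,(1-a^{M-i}).\tag{9}$$

Let $\Pi_{\mathcal T}^t=(Q_{\mathcal T}^{[1:t]},A_{\mathcal T}^{[1:t]})$, and write $\Pi^t$ for the transcript of all $N$ databases. With $\operatorname{avg}$ denoting the average over all $\mathcal T$ of size $T$, put

$$f_i=\operatorname{avg}I(\Pi_{\mathcal T}^\Gamma;\Omega\mid K_i),\qquad g_i=\operatorname{avg}\sum_{t=1}^\Gamma I(\Pi_{\mathcal T}^t;D_i^t\mid K_i^{t-1}).$$

By privacy, the joint distribution of $(\Pi_{\mathcal T}^\Gamma,\Omega,V)$ is the same in every run. Thus $f_i$ and $g_i$ may be evaluated in any run.

### B. Two Inequalities

**Lemma 4.** *We have $\mathcal D\ge h_0+f_0$, and $f_i+g_i\ge p\,(h_i+f_i)$ for every $i$.*

*Proof.* Work in run $i$, and let

$$J=\sum_tH(A_{1:N}^{[t]}\mid\Pi^{t-1},F,K_i^0).$$

The queries at time $t$ are functions of $(\Pi^{t-1},F)$, and $F$ is independent of $\Omega$. Using correctness and (9),

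$$\begin{aligned}J&=H(\Pi^\Gamma\mid F,K_i^0)\ \ge\ I(\Pi^\Gamma,F;\Omega\mid K_i^0)\\&=H(K_i\mid K_i^0)+I(\Pi^\Gamma,F;\Omega\mid K_i)\ \ge\ h_i+f_i .\end{aligned}$$

Each term of $J$ is at most the expected length of the answers in it, because the conditioning determines that length. So $\mathcal D\ge J$, which gives the first claim.

Han's inequality states that the average joint entropy of $T$ out of $N$ variables is at least $T/N$ times the joint entropy of all $N$. Also, $(\Pi^{t-1},F,K_i^0)$ determines $Q_{\mathcal T}^{[t]}$ and $K_i^{t-1}$. Therefore

$$\begin{aligned}pJ&\le\operatorname{avg}\sum_tH(A_{\mathcal T}^{[t]}\mid Q_{\mathcal T}^{[t]},\Pi_{\mathcal T}^{t-1},K_i^{t-1})\\&\le\operatorname{avg}\sum_tI(Q_{\mathcal T}^{[t]},A_{\mathcal T}^{[t]};\Omega\mid\Pi_{\mathcal T}^{t-1},K_i^{t-1}).\end{aligned}$$

The second step holds because the answers are functions of the queries and $\Omega$. By the chain rule, the $t$th term of the last sum equals

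$$I(\Pi_{\mathcal T}^t;D_i^t\mid K_i^{t-1})+I(\Pi_{\mathcal T}^t;\Omega\mid K_i^t)-I(\Pi_{\mathcal T}^{t-1};\Omega\mid K_i^{t-1}).$$

The sum telescopes, and we obtain $pJ\le g_i+f_i$. ∎

The next lemma uses the fact that a scheme cannot know which values are about to be overwritten.

**Lemma 5.** *For $1\le i\le M-1$, we have $f_{i-1}\ge f_i+r'g_i$.*

*Proof.* Fix $\mathcal T$ and a realization $v$ of $V$. Let $D^t(s)$ be the member of $D_i^t$ at position $s$, or a constant if there is none. Define

$$\gamma_{t,s}(v)=I\big(\Pi_{\mathcal T}^t;D^t(s)\mid K_i^{t-1},D^t(1),\dots,D^t(s-1),V=v\big).$$

By the chain rule, $g_i=\operatorname{avg}\sum_{t,s}\mathbb E[\gamma_{t,s}(V)]$.

By (8), $K_{i-1}\subseteq K_i$, and so

$$f_{i-1}-f_i=\operatorname{avg}I(\Pi_{\mathcal T}^\Gamma;K_i\setminus K_{i-1}\mid K_{i-1}).$$

The difference $K_i\setminus K_{i-1}$ consists of the versions with $\delta=e+i$. These are exactly the $D^t(s)$ with $e=t$, that is, with $s\in V_{t+i}^{[t+1]}$.

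For $V=v$, expand this mutual information by the chain rule, in lexicographic order of $(t,s)$. The term for $D^t(s)$ is conditioned on a set of versions that contains $K_i^{t-1},D^t(1),\dots,D^t(s-1)$ and does not contain $D^t(s)$. Since distinct versions are independent, removing the other versions from the conditioning cannot increase the term. Nor can replacing $\Pi_{\mathcal T}^\Gamma$ by $\Pi_{\mathcal T}^t$. Hence

$$f_{i-1}-f_i\ge\operatorname{avg}\sum_{t,s}\mathbb E\Big[\mathbf 1\{s\in V_{t+i}^{[t+1]}\}\,\gamma_{t,s}(V)\Big].\tag{10}$$

Versions written after time $t$ are independent of $(\Pi_{\mathcal T}^t,U^{[1:t]})$, so they can be removed from the conditioning in $\gamma_{t,s}$. For the remaining versions, membership in $K_i^{t-1}$ and $D_i^t$ is decided by the sets announced up to time $t$. The transcript $\Pi_{\mathcal T}^t$ also depends on no later set.

Thus $\gamma_{t,s}(V)$ is a function of the sets announced up to time $t$, and is independent of the indicator in (10). The indicator has mean $r'$ for $t<\Gamma$ and mean $1$ for $t=\Gamma$. The right side of (10) is therefore at least $r'g_i$. ∎

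### C. The Lower Bound

Lemmas 4 and 5 give

$$f_{i-1}\ge f_i+r'\big(p(h_i+f_i)-f_i\big)=\beta(f_i+h_i)-a\,h_i .$$

Since $h_{i-1}-a\,h_i=r'\Gamma L$, it follows that

$$f_{i-1}+h_{i-1}\ge r'\Gamma L+\beta\,(f_i+h_i),\qquad 1\le i\le M-1 .$$

Starting from $f_{M-1}+h_{M-1}\ge r'\Gamma L$ and iterating,

$$\mathcal D\ge f_0+h_0\ge\Gamma L\,r'\,(1+\beta+\dots+\beta^{M-1}).$$

This completes the proofs of Theorems 1 and 2. ∎
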